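# Non-Bayesian Social Learning with Stationary Gaussian Uncertain Models: Error Control without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertain models let a network test each hypothesis on its own, by comparing finite training records with streams of observations. Their guarantees assume independent samples, and for general ergodic signals no consistent comparison of two records exists. We construct an uncertain model for scalar stationary Gaussian signals, with mutually independent records and arbitrary unknown dependence within each record. For all spectra, the beliefs reach consensus, and the probability of ever rejecting the true hypothesis obeys an explicit bound. As the records grow, a false hypothesis is rejected almost surely if, for one agent, its law and the true law are ergodic and differ in covariance. No rule that tests hypotheses separately with such error control can do this from differences in mean, outside a null set of means. For nondeterministic signals and proportional record lengths, we find the exact exponent of the probability of retaining a false hypothesis at a fixed threshold. When the means agree, no centralized test that is valid for all ergodic Gaussian signals has a larger exponent. The spectra may be unbounded, discontinuous, or partly singular.

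## I. Introduction

In non-Bayesian social learning, agents pool their neighbors' beliefs and reweight the result by the likelihood of a private signal [1], [2]. The classical theory takes these likelihoods as known.

Hare, Uribe, Kaplan, and Jadbabaie replaced them by *uncertain models*, which are built from finite training data. They treated categorical signals [3], Gaussian signals [4], and regular parametric families [5]. A distinctive feature of their approach is that each hypothesis is judged separately: a small belief means that its training record and the observations disagree. In [4] they ask for which families of distributions such learning remains possible.

These works assume independent samples, and the assumption matters. A strongly correlated training record is nearly constant. The limiting ratio of [4] mistakes such a record for a source of low variance, and can reject the true hypothesis with arbitrarily high confidence.

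There are reasons to expect that no repair exists without a bound on the dependence. The ergodic theorem has no universal rate [6]. No procedure consistently decides whether two binary ergodic records have the same law, even among B-processes [7]. For Gaussian errors, the usual autocorrelation-robust tests can have size one [8].

The positive results that we know all restrict the dependence. Optimal exponents for testing with training data are available for finite-alphabet Markov sources [9] and for independent samples [10]. Recent sequential two-sample tests attain optimal growth for independent samples [11]. Tests that compare two spectra are calibrated asymptotically under regularity conditions [12], [13], and the large-deviation theory of Gaussian quadratic forms in [14] assumes bounded spectral densities.

We show that, within the stationary Gaussian family, covariances can be compared with no such restriction and with no loss in the error exponent. To our knowledge, this is new even for a single agent. There are two main ideas.

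First, a Gaussian record can certify the accuracy of its own time averages. These averages converge slowly only when the spectrum has a narrow peak. Across time scales, the observed amplitude of a peak follows a planar Brownian motion, which rarely comes close to zero. A peak is therefore unlikely to be hidden at any time. The approximation behind this step is due to Gaposhkin [15].

Second, clipped periodogram sums concentrate by averaging over frequency, even for nonergodic signals, and they retain the full error exponent. Bounded functions of tapered periodograms were used for peak-insensitive estimation by von Sachs [16]. We combine the two tools by maximizing over the unknown spectrum, in the spirit of Berger and Boos [17], together with a mixture martingale as in Robbins [18].

Section II states the problem, the rule, and the results. Section III constructs the uncertain model, and Section IV studies the likelihood update. Section V proves the main results, and Section VI concludes.

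**Notation:** Agents are indexed by $i,j$, and $\mathrm i=\sqrt{-1}$. Frequencies lie on the circle $\mathbb T=[-\pi,\pi)$, and $|\lambda|$ is the distance to $0$. A stationary sequence has *spectral measure* $\sigma$ if its autocovariance at lag $h$ is $\int e^{\mathrm ih\lambda}\sigma(d\lambda)$. We write $\sigma=f\,d\lambda/2\pi+\sigma^{s}$, with $\sigma^s$ singular, and call $f$ the *density* of $\sigma$. The sequence is *nondeterministic* if $\int\log f>-\infty$. Its $n\times n$ covariance matrix is $\mathbf T_n(\sigma)$.

## II. Problem Formulation, Social Learning Rule, and Main Results

### A. Hypotheses, signals, and prior evidence

A network of $m$ agents considers a finite set $\Theta$ of hypotheses, with true state $\theta^*$. Agent $i$ observes a real sequence $\omega_{i1},\omega_{i2},\dots$. For each $\theta$ it also holds prior evidence $\mathbf r_{i\theta}$, consisting of the first $R_{i\theta}\ge1$ terms of a training sequence.

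**Assumption 1.** All observation and training sequences are stationary, Gaussian, and mutually independent. The observations of agent $i$ have the same law as its training sequence for $\theta^*$.

The training sequence for $\theta$ has an unknown mean and an unknown spectral measure $\sigma_{i\theta}$, with density $f_{i\theta}$. It is ergodic exactly when $\sigma_{i\theta}$ has no atoms [19].

### B. Social Learning Rule

**Assumption 2.** The weight matrix $\mathbf A$ is doubly stochastic, has a positive diagonal, and has a strongly connected graph.

We keep the log-linear rule of [4]. Starting from $\mu_{i0}(\theta)=\Lambda_{i\theta}(0)=1$, the agents compute
$$
\mu_{it}(\theta)=\ell_{i\theta}(t)\prod_{j=1}^m\mu_{j,t-1}(\theta)^{[\mathbf A]_{ij}},
\qquad
\ell_{i\theta}(t)=\frac{\Lambda_{i\theta}(t)}{\Lambda_{i\theta}(t-1)}. \tag{1}
$$
Only the uncertain likelihood ratio $\Lambda_{i\theta}(t)$ changes. It is defined in (8).

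For a record $\mathbf x$, define the filtered records
$$
z_s=x_{s+1}-x_s,\qquad y_s=z_{s+2}-z_s .
$$
The rule uses $\mathbf x$ only through $\mathbf z$, so it is unaffected by the mean.

Fix any law $\hat P$ of a real sequence whose finite-dimensional densities are positive and finite. It serves as the model of complete ignorance. Put
$$
\Lambda^\circ(\sigma;\mathbf r)=\frac{\mathcal N(\mathbf y(\mathbf r)\mid\sigma)}{\hat P(\mathbf y(\mathbf r))},
$$
where the numerator is the density of the filtered record under spectrum $\sigma$. Set $\Lambda^\circ=1$ if that record is empty or its covariance is singular. At the true spectrum, $\Lambda^\circ$ is the analogue of the asymptotic ratio of [4].

### C. Main Results

Assumptions 1 and 2 hold throughout.

**Theorem 1 (consensus and error control).**

(a) With probability 1, each $\Lambda_{j\theta}(t)$ converges to a limit $\widetilde\Lambda_{j\theta}>0$, and
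$$
\lim_{t\to\infty}\mu_{it}(\theta)=\Big(\prod_{j=1}^m\widetilde\Lambda_{j\theta}\Big)^{1/m}\quad\text{for all } i .
$$
If the observations of agent $j$ are ergodic, then almost surely
$$
\frac{\xi_j}{R_{j\theta}}\le\frac{\widetilde\Lambda_{j\theta}}{\min\{1,3\Lambda^\circ(\sigma_{j\theta^*};\mathbf r_{j\theta})\}}\le1, \tag{2}
$$
where $\xi_j>0$ depends only on the observations and their law.

(b) If $\sigma_{j\theta}=\sigma_{j\theta^*}$ for every $j$, then for all $\delta\in(0,1)$,
$$
\mathbb P\big(\inf\mu_{it}(\theta)<\delta\big)\le\delta\sum_{k=0}^{m-1}\frac{(\log(1/\delta))^k}{k!}. \tag{3}
$$
The infimum is over all agents, all times, and all amounts of evidence.

The bound (3) does not depend on the spectra and does not require ergodicity. The next result describes what can be learned under such a guarantee.

**Theorem 2 (learning).**

(a) Suppose that, for some agent $j$, the measures $\sigma_{j\theta}$ and $\sigma_{j\theta^*}$ are atomless and distinct. Then, with probability 1, $\mu_{it}(\theta)\to0$ for all $i$ as $\min\{t,R_{j\theta}\}\to\infty$. The other agents' amounts of evidence are arbitrary.

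(b) Consider any rule whose beliefs in $\theta$ use only the observations and the evidence for $\theta$. Suppose it satisfies (3), possibly with another right side that tends to zero with $\delta$, whenever $\theta$ is true and the signals are ergodic. Let the records be i.i.d. Gaussian with unit variance. Then, for Lebesgue-almost every choice of the $2m$ means, the infimum of its beliefs in $\theta$ is almost surely positive.

Thus, if the signals are ergodic and every false hypothesis differs from the truth in some agent's covariance, only the belief in $\theta^*$ survives.

**Theorem 3 (optimal exponent).** Suppose that every agent's laws under $\theta$ and $\theta^*$ are nondeterministic, and that $R_{j\theta}/t\to\alpha_j\in(0,\infty)$. Define
$$
\bar f_j=\frac{1+\alpha_j}{\alpha_j/f_{j\theta}+1/f_{j\theta^*}},
\qquad
I_j=\frac1{4\pi}\int_{\mathbb T}\Big(\alpha_j\log\frac{f_{j\theta}}{\bar f_j}+\log\frac{f_{j\theta^*}}{\bar f_j}\Big)d\lambda .
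$$

(a) For every agent $i$ and every $\delta\in(0,1)$,
$$
\lim_{t\to\infty}-\frac1t\log\mathbb P\big(\mu_{it}(\theta)\ge\delta\big)=\sum_{j=1}^m I_j. \tag{4}
$$

(b) Suppose also that each agent's means under $\theta$ and $\theta^*$ agree. Consider any sequence of tests with access to all records. Assume that they retain $\theta$ with probability at least a fixed positive constant whenever $\theta$ is true and its laws are ergodic Gaussian. Then, under $\theta^*$,
$$
\limsup_{t\to\infty}-\frac1t\log\mathbb P(\text{retain }\theta)\le\sum_{j=1}^m I_j .
$$
This holds even for tests designed for the given spectra.

For example, the simulation in [4] compares variances $2.5$ and $2$. With $\alpha_j=1$, the exponent is $\frac m2\log\frac{81}{80}$. It is unchanged if both densities are multiplied by any common nondeterministic spectral density, including one with long memory. It is also unchanged if arbitrary singular components are added.

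Finally, the impossibility result of [7] has no counterpart for Gaussian covariances.

**Corollary 4.** One procedure, given growing records of any two independent ergodic stationary Gaussian sequences, almost surely decides correctly whether their covariances agree once both records are long enough.

## III. Stationary Gaussian Uncertain Models

### A. Uncertain Likelihood Ratio

A *certified feature* $u$ consists of a functional $F_u(\sigma)$, a tolerance $\varepsilon_u$, an estimate $\hat F_u(\mathbf x)$, and a certificate $c_u(\mathbf x)\in(0,\infty]$. For every stationary Gaussian sequence $X$ with spectrum $\sigma$, and every $\delta\in(0,1)$, we require
$$
\mathbb P\Big(\exists N:\ c_u(X_{1:N})\le\delta,\ \ |\hat F_u(X_{1:N})-F_u(\sigma)|>\varepsilon_u\Big)\le\delta. \tag{5}
$$
We use two countable families. In both, $\varepsilon_u=1/a$ for an integer $a\ge1$, and $c_u=\infty$ when the record is too short to form the estimate.

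**Lag features.** Let $u=(h,a)$ with an integer $h\ge0$. Put $Y_s=y_s+y_{s+h}$ and $F_u(\sigma)=\mathbb E_\sigma Y_1^2$. Let $n$ be the largest power of two for which $Y_1,\dots,Y_n$ are available, and set
$$
\hat F_u=S_n=\frac1n\sum_{s=1}^nY_s^2,\qquad
U_n=\sup_\lambda\Big|\frac1n\sum_{s=1}^nY_se^{-\mathrm is\lambda}\Big| .
$$
With the universal constant $C_0$ of Lemma 5, the certificate is
$$
c_u=\frac1n+a\Big(\frac{(16C_0)^2}{\log(1/U_n)}\Big)^{1/6} \tag{6}
$$
if $|z_1|\le a$ and $U_n<1$. Otherwise $c_u=\infty$.

**Periodogram features.** For each integer $q\ge1$, fix a smooth taper $\chi_q$ with compact support in $(0,1)$, with $0\le\chi_q\le1$ and $\int\chi_q^2\ge1-1/q$. Let $u=(\phi,M,q,a,L)$, where $\phi$ is a cosine polynomial with rational coefficients, and $M\ge1$ and $L\ge4$ are integers. For $\lambda_l=2\pi l/L$, define
$$
\hat z_{bl}=\frac1{\sqrt L}\sum_{s=1}^L\chi_q(s/L)\,z_{(b-1)L+s}\,e^{-\mathrm is\lambda_l},
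$$
$$
V_b=\frac1L\sum_{1\le l<L/2}\phi(\lambda_l)\min\{|\hat z_{bl}|^2,M\}.
$$
Let $\hat F_u$ be the average of $V_b$ over the complete blocks of the record, and let $F_u(\sigma)=\mathbb E_\sigma V_1$. The certificate is $c_u=C_{\phi,M,q,a}L^{-3}$ if $|z_1|\le L$, and $\infty$ otherwise. The constant $C_{\phi,M,q,a}\ge1$ comes from Lemma 7.

**The ratio.** Fix positive weights with $\sum_uw_u\le1$. For periodogram features, take them of the form $w_u=w_{\phi,M,q,a}L^{-2}$ with $w_{\phi,M,q,a}\le1$. The *plausibility* of $\sigma$ given $\mathbf x$ is
$$
p(\sigma;\mathbf x)=1\wedge\inf\Big\{\frac{c_u(\mathbf x')}{w_u}:\ |\hat F_u(\mathbf x')-F_u(\sigma)|>\varepsilon_u\Big\}, \tag{7}
$$
where the infimum is over features $u$ and prefixes $\mathbf x'$ of $\mathbf x$. By construction, $p\ge1/N$ for a record of length $N$.

For $t\ge1$, define
$$
\Lambda_{i\theta}(t)=1\wedge3\sup_\sigma\min\big\{p(\sigma;\mathbf r_{i\theta}),\ p(\sigma;\omega_{i,1:t}),\ \Lambda^\circ(\sigma;\mathbf r_{i\theta})\big\}. \tag{8}
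$$
This ratio is small when no single spectrum explains both records, and it is nonincreasing in $t$. It is universally measurable, because the supremum is that of a Borel function of finitely many autocovariances.

### B. Properties of the features

We use two standard facts. The first is the maximal ergodic inequality [6]: for any stationary nonnegative sequence $(G_b)$ and any $x>0$,
$$
\mathbb P\Big(\sup_K\frac1K\sum_{b\le K}G_b>x\Big)\le\frac{\mathbb EG_1}{x}. \tag{9}
$$

The second is the spectral representation. A centered stationary Gaussian sequence with spectrum $\eta$ can be written as $\int e^{\mathrm is\lambda}\zeta(d\lambda)$, where $\zeta$ is a Gaussian orthogonal measure with $\mathbb E|\zeta(J)|^2=\eta(J)$. Its restrictions to disjoint symmetric sets are independent. On each of $(0,\pi)$ and $(-\pi,0)$, it has independent circular complex Gaussian increments.

The first lemma says that a record with no visible peak is unlikely ever to have an inaccurate sample variance.

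**Lemma 5.** There is a universal constant $C_0$ with the following property. Let $Y$ be centered, stationary, and Gaussian, with a spectrum $\eta$ satisfying
$$
\eta\{|\sin\lambda|\le x\}\le x^2\qquad(0<x\le1). \tag{10}
$$
Then, for $\varepsilon\in(0,1]$ and $\beta\in(0,1)$,
$$
\mathbb P\big(\exists n\in\{1,2,4,\dots\}:\ U_n\le\beta,\ |S_n-\mathbb EY_1^2|>\varepsilon\big)\le\frac{C_0}{\varepsilon\sqrt{\log(1/\beta)}} .
$$

*Proof.* By enlarging $C_0$, we may assume that $\beta$ is small. Throughout, $n$ is a power of two and $C$ denotes universal constants. Note that $\eta(\mathbb T)\le1$.

Put $\kappa=(\log(1/\beta))^{-2}$. Let $n_0\le\infty$ be the first $n$ for which every closed arc of radius $1/n$ has mass at most $\kappa$. The kernel $D_n(x)=n^{-1}\sum_{s=1}^ne^{\mathrm isx}$ satisfies
$$
|D_n(x)|\le\min\Big\{1,\frac{\pi}{n|x|}\Big\},\qquad|D_n(x)-1|\le n|x|,
$$
and $|D_n(x)|^2\ge1/2$ for $|x|\le1/n$.

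*Step 1: times $n\ge n_0$.* Suppose $n_0<\infty$. Covering the circle by arcs of radius $1/n_0$ gives
$$
\operatorname{Var}S_{n_0}=2\iint|D_{n_0}(\lambda-\lambda')|^2\,\eta(d\lambda)\eta(d\lambda')\le C\kappa .
$$
Each later $S_n$ is an average of consecutive block shifts of $S_{n_0}$. By (9), the probability that any of them errs by more than $\varepsilon$ is at most $C\sqrt\kappa/\varepsilon$.

*Step 2: times $n<n_0$.* It suffices to bound $\mathbb P(\exists n\le N:U_n\le\beta)$ uniformly over powers of two $N<n_0$. Choose $\lambda_0$ whose arc of radius $1/N$ has mass greater than $\kappa$. For $n\le N$, let $J_n$ be the arc of radius $1/n$ about $\lambda_0$, and put
$$
G_n=\int D_n(\lambda-\lambda_0)\,\zeta(d\lambda),\qquad W_n=\zeta(J_n),\qquad e_n=\mathbb E|G_n-W_n|^2 .
$$
Then $U_n\ge|G_n|$. Summing the kernel bounds over powers of two gives
$$
\sum_ne_n\le\tfrac43(1+\pi^2)<15 .
$$

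Call $n$ *exceptional* if $2/n>\sqrt\kappa$ or $e_n>\sqrt\beta$. There are at most $C\beta^{-1/2}$ exceptional values. Since $\mathbb E|G_n|^2\ge\kappa/2$, the real or imaginary part of $G_n$ has variance at least $\kappa/4$. Hence $\mathbb P(|G_n|\le\beta)\le2\beta/\sqrt\kappa$, and the exceptional values contribute at most $C\sqrt{\beta/\kappa}$.

For the remaining values, the Gaussian fourth-moment bound gives
$$
\sum_n\mathbb P\big(|G_n-W_n|>\beta^{1/16}\big)\le\sum_n3e_n^2\beta^{-1/4}\le45\beta^{1/4}.
$$
It remains to bound the probability that $|W_n|\le\rho:=2\beta^{1/16}$ at a nonexceptional $n$.

*Step 3: a planar Brownian motion.* By (10), $J_N$ contains a point with $|\sin\lambda|>\sqrt\kappa$. Each nonexceptional $J_n$ contains that point and has diameter at most $\sqrt\kappa$, so it avoids $0$ and $\pi$. The arcs are nested. Therefore the corresponding $W_n$ have the joint law of $B(\eta(J_n))$, where $B$ is a complex Brownian motion with $\mathbb E|B(\tau)|^2=\tau$. All the times $\eta(J_n)$ lie in $[\kappa,1]$.

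We have $\mathbb P(|B(\tau)|\le x)=1-e^{-x^2/\tau}$. The expected time that $B$ spends in the disc of radius $2\rho$ during $[\kappa,2]$ is thus at most $4\rho^2\log(2/\kappa)$. Conditionally on reaching the disc of radius $\rho$ during $[\kappa,1]$, the strong Markov property makes that expected time at least
$$
\int_{\rho^2}^1\frac{\rho^2}{2\tau}\,d\tau=\rho^2\log(1/\rho).
$$
The probability of reaching the smaller disc is therefore at most $4\log(2/\kappa)/\log(1/\rho)$. Adding the bounds from the three steps proves the lemma. ∎

Step 3 explains the filter that defines $\mathbf y$. At frequencies $0$ and $\pi$ the Brownian motion would be real, and the hitting estimate would fail.

**Lemma 6.** Lag features satisfy (5). If the sequence is ergodic, then almost surely, for every $h$ and every $a\ge|z_1|$, we have $\hat F_u\to F_u(\sigma)$ and $c_u\to0$.

*Proof.* If $\operatorname{Var}z_1>a^2/\delta^2$, then $\mathbb P(|z_1|\le a)\le\delta$, which gives (5).

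Otherwise put $G=4a/\delta$. The spectrum of $Y$ is at most $16\sin^2\lambda$ times that of $z$, so $Y/G$ satisfies (10). The inequality $c_u\le\delta$ forces
$$
U_n/G\le\beta:=\exp\big(-(16C_0)^2a^6/\delta^6\big).
$$
Lemma 5 with $\varepsilon=1/(aG^2)=\delta^2/(16a^3)$ now gives (5).

In the ergodic case, $S_n\to F_u(\sigma)$ by Birkhoff's theorem. The convergence $U_n\to0$ is the uniform Wiener–Wintner theorem [20]. Explicitly, if $\gamma$ is the autocovariance of $Y$, van der Corput's inequality and Birkhoff's theorem give
$$
\limsup_nU_n^2\le\frac1H\sum_{|k|<H}|\gamma(k)|\quad\text{for every } H .
$$
The right side tends to zero by Wiener's lemma, since the spectrum is atomless. ∎

For periodogram features, write $\hat\chi(x)=L^{-1/2}\sum_s\chi_q(s/L)e^{\mathrm isx}$. Repeated summation by parts gives, for every integer $k\ge0$,
$$
|\hat\chi(x)|\le C_{k,q}\sqrt L\,(1+L|x|)^{-k}. \tag{11}
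$$
The map $v\mapsto\min\{|v|^2,M\}$ is bounded and $2\sqrt M$-Lipschitz on $\mathbb C$.

**Lemma 7.** The constant $C_{\phi,M,q,a}$ can be chosen, independently of $L$ and $\sigma$, so that periodogram features satisfy (5).

*Proof.* Constants $C$ depend only on $\phi,M,q,a$. It suffices to show
$$
\mathbb P\Big(|z_1|\le L,\ \sup_K\Big|\frac1K\sum_{b\le K}V_b-\mathbb EV_1\Big|>\frac1a\Big)\le CL^{-3}.
$$
If $\operatorname{Var}z_1>L^8$, then $\mathbb P(|z_1|\le L)\le L^{-3}$. So assume $\operatorname{Var}z_1\le L^8$.

In the representation $\hat z_{1l}=\int\hat\chi(\lambda-\lambda_l)\,\zeta(d\lambda)$, keep only the frequencies with $|\lambda-\lambda_l|\le L^{-1/2}$. By (11) with $k=15$, the discarded part has variance at most $CL^{-6}$. The resulting statistic $V'$ therefore satisfies $\mathbb E|V_1-V'|\le CL^{-3}$.

Split the indices $l$ into residue classes modulo $\lceil\sqrt L\rceil$. Within a class, the truncated coefficients depend on disjoint symmetric sets of frequencies, so they are independent. Each class contributes at most $\sqrt L$ centered terms to $V'-\mathbb EV'$, each bounded by $C/L$. The inequalities of Hoeffding and Minkowski give
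$$
\|V'-\mathbb EV'\|_{12}\le C\sqrt L\cdot L^{1/4}\cdot L^{-1}=CL^{-1/4}.
$$
Consequently,
$$
\mathbb E\Big(|V_1-\mathbb EV_1|-\frac1{2a}\Big)^+\le2\mathbb E|V_1-V'|+(2a)^{11}\mathbb E|V'-\mathbb EV'|^{12}\le CL^{-3}.
$$
Apply (9) to $G_b=(|V_b-\mathbb EV_1|-\frac1{2a})^+$ with $x=\frac1{2a}$. ∎

The next lemma bounds exponential moments for an arbitrary spectrum. Let $\mathsf E$ be a standard exponential variable, and define
$$
H_M(\phi,g)=\frac1{2\pi}\int_0^\pi\log\mathbb E\exp\big(\phi(\lambda)\min\{g(\lambda)\mathsf E,M\}\big)\,d\lambda .
$$

**Lemma 8.** Let $z$ be centered, stationary, and Gaussian, with any spectrum $\nu=g\,d\lambda/2\pi+\nu^s$. Fix $K,M,q$ and a continuous $\phi$. Then
$$
\limsup_{L\to\infty}\frac1{KL}\log\mathbb E\exp\Big(L\sum_{b\le K}V_b\Big)\le H_M(\phi,g)+2\|\phi\|_\infty\sqrt{M\nu(\mathbb T)/q}.
$$

*Proof.* Fix $\epsilon\in(0,1)$. Constants $C$ do not depend on $\epsilon$ or $L$. Choose a real cosine polynomial $\psi(\lambda)=\sum_k\psi_ke^{-\mathrm ik\lambda}$ such that $g_1=\psi^2$ satisfies $\int|g-g_1|\,d\lambda/2\pi\le\epsilon^2$. Put
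$$
\nu_1=g_1\,d\lambda/2\pi,\qquad\nu_2=|g-g_1|\,d\lambda/2\pi+\nu^s .
$$
Then $\nu_1-\nu_2\le\nu\le\nu_1+\nu_2$. For a complex array $\mathbf v$, let
$$
Q_\nu(\mathbf v)=\operatorname{Var}_\nu\Big(\operatorname{Re}\sum_{b,l}\bar v_{bl}\hat z_{bl}\Big).
$$
This quantity is linear and monotone in $\nu$.

*Step 1: the regular part.* Realize $\nu_1$ by passing unit white noise through the filter $(\psi_k)$. Then $\hat z_{bl}$ is $\psi(\lambda_l)$ times the tapered transform of the noise, plus a linear error of operator norm $O(1/L)$. Indeed, each of the finitely many shifts changes the taper by $O(1/L)$ and, for large $L$, keeps its support inside the block. Parseval's identity and $0\le\chi_q\le1$ give, uniformly,
$$
Q_{\nu_1}(\mathbf v)\le\frac12\sum_{b,l}\big(g_1(\lambda_l)+o(1)\big)|v_{bl}|^2,
$$
$$
\mathbb E_{\nu_1}|\hat z_{bl}|^2=g_1(\lambda_l)\int\chi_q^2+o(1).
$$

*Step 2: the remainder.* Let $\rho_l=L\int(1+L|\lambda-\lambda_l|)^{-2}\nu_2(d\lambda)$. By (11), $\sum_l|\hat\chi(\lambda-\lambda_l)|\le C\sqrt L$. The Cauchy–Schwarz inequality then gives
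$$
Q_{\nu_2}(\mathbf v)\le\int\Big(\sum_{b,l}|v_{bl}|\,|\hat\chi(\lambda-\lambda_l)|\Big)^2d\nu_2\le C\sum_{b,l}\rho_l|v_{bl}|^2 .
$$
Likewise, $\mathbb E_{\nu_2}|\hat z_{bl}|^2\le C\rho_l$.

Call $l$ *good* if $\rho_l\le\epsilon$. By inner regularity, $\nu_2$ is the sum of a measure of mass at most $2\epsilon^2$ and a measure on a compact Lebesgue-null set. The first contributes at most $C\epsilon^2L$ to $\sum_l\rho_l$. The second contributes $O(L^{-1/2})$ to $\rho_l$ unless $\lambda_l$ lies within $L^{-1/4}$ of the compact set, which happens for only $o(L)$ indices. Thus, for large $L$, all but $C\epsilon L$ indices are good.

*Step 3: comparison with independent coordinates.* For $\mathbf v$ supported on good indices, Steps 1 and 2 give
$$
Q_\nu(\mathbf v)\le\frac12\sum_{b,l}d_l|v_{bl}|^2,\qquad d_l=g_1(\lambda_l)+C\epsilon .
$$
We can therefore add a centered Gaussian array $(\Delta_{bl})$, independent of $z$, so that the variables $\hat z_{bl}+\Delta_{bl}$ at good indices are independent circular Gaussians of variance $d_l$. Since $\nu\ge\nu_1-\nu_2$,
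$$
\mathbb E|\Delta_{bl}|^2=d_l-\mathbb E_\nu|\hat z_{bl}|^2\le g_1(\lambda_l)/q+C\epsilon .
$$

Apply Jensen's inequality in $\Delta$ together with the Lipschitz bound. Each discarded term has absolute value at most $M\|\phi\|_\infty$. We obtain
$$
\begin{aligned}
\log\mathbb Ee^{L\sum_bV_b}\le{}&K\sum_l\log\mathbb Ee^{\phi(\lambda_l)\min\{d_l\mathsf E,M\}}\\
&+2K\sqrt M\|\phi\|_\infty\sum_l\sqrt{g_1(\lambda_l)/q+C\epsilon}+C\epsilon L .
\end{aligned}
$$
Divide by $KL$ and pass to the limit in the Riemann sums. Finally let $\epsilon\to0$, using that the integrand of $H_M$ is Lipschitz in $g$, and apply Cauchy–Schwarz to the square-root term. ∎

## IV. Uncertain Likelihood Update

We first consider one agent and drop its index.

**Lemma 9.**

1. Almost surely, $\Lambda_\theta(t)$ decreases to a positive limit. For ergodic observations, the limit satisfies (2).
2. If $\sigma_\theta=\sigma_{\theta^*}$, then $\mathbb P(\inf_{R,t}\Lambda_\theta(t)<\delta)\le\delta$.
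3. If $\sigma_\theta$ and $\sigma_{\theta^*}$ are atomless and distinct, then $\Lambda_\theta(t)\to0$ almost surely as $\min\{R,t\}\to\infty$.

*Proof.* By (5) and a union bound, a Gaussian sequence with spectrum $\sigma$ satisfies
$$
\mathbb P\big(\inf_Np(\sigma;X_{1:N})<\delta\big)\le\delta. \tag{12}
$$

*Part 1.* By (12), $\xi=\inf_tp(\sigma_{\theta^*};\omega_{1:t})$ is almost surely positive. Take $\sigma=\sigma_{\theta^*}$ in (8) and use $p(\sigma;\mathbf r)\ge1/R$. This gives positivity and the lower bound in (2).

For the upper bound, choose $\sigma_t$ that attains the supremum in (8) to within $1/t$. Then $p(\sigma_t;\omega_{1:t})$ stays bounded away from zero. Lemma 6, applied for arbitrarily large $a$, forces $F_u(\sigma_t)\to F_u(\sigma_{\theta^*})$ for every lag feature.

These functionals equal $2\gamma_y(0)+2\gamma_y(h)$, where $\gamma_y$ is the autocovariance of $y$. Hence the covariance matrix of the filtered evidence under $\sigma_t$ converges to that under $\sigma_{\theta^*}$. If $\sigma_{\theta^*}\ne0$, the limiting matrix is nonsingular, because an atomless nonzero measure has infinite support. Therefore $\Lambda^\circ(\sigma_t;\mathbf r)\to\Lambda^\circ(\sigma_{\theta^*};\mathbf r)$, which gives the bound. If $\sigma_{\theta^*}=0$, the bound is immediate from the convention $\Lambda^\circ=1$.

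*Part 2.* As $R$ increases, $1/\Lambda^\circ(\sigma_{\theta^*};\mathbf r)$ is a nonnegative martingale of mean one for as long as the covariance is nonsingular. Afterwards it equals one. Ville's inequality and (12) show that each of the three terms in (8), evaluated at $\sigma_{\theta^*}$, ever falls below $\delta/3$ with probability at most $\delta/3$.

*Part 3.* The lag functionals determine $\gamma_y$, and hence determine $\sigma$ outside $\{0,\pi\}$. Two distinct atomless spectra therefore differ in some lag functional. Choose $a$ larger than $|z_1|$ for both records, and so large that this difference exceeds $2/a$. By Lemma 6, the two estimates eventually differ by more than $2/a$. Every $\sigma$ then violates the tolerance for at least one record, so
$$
\Lambda_\theta(t)\le\frac3{w_u}\max\{c_u(\mathbf r),c_u(\omega_{1:t})\}\longrightarrow0. \tag{13}
$$
∎

**Lemma 10.** Under the hypotheses of Theorem 3, for every agent $j$ and every $\delta\in(0,1)$,
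$$
\limsup_{t\to\infty}\frac1t\log\mathbb P\big(\Lambda_{j\theta}(t)\ge\delta\big)\le-I_j .
$$

*Proof.* Drop $j$. Let $f$ and $g$ be the densities of the differenced evidence and observations, and put $\bar f=(1+\alpha)/(\alpha/f+1/g)$. Differencing multiplies all three densities by $|1-e^{\mathrm i\lambda}|^2$, so it leaves $I$ unchanged.

Fix $(\phi,M,q,a)$ and a large integer $K$. Put $K'=\lfloor\alpha K\rfloor-1$ and $L=\lfloor(t-1)/K\rfloor$. For large $t$, the evidence contains $K'$ blocks and the observations contain $K$ blocks. Let $\bar V^r$ and $\bar V^\omega$ be the averages over these blocks.

The condition $|z_1|\le L$ holds for both records except with probability $e^{-\Omega(t^2)}$. When it holds, $c_u/w_u=O(1/L)$. For large $t$, the event $\Lambda_\theta(t)\ge\delta$ then requires some $F_u(\sigma)$ to be within $1/a$ of both averages. In particular, $\bar V^r-\bar V^\omega\ge-2/a$. By independence and Markov's inequality, this has probability at most
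$$
e^{2KL/a}\ \mathbb Ee^{KL\bar V^r}\ \mathbb Ee^{-KL\bar V^\omega}.
$$
Apply Lemma 8 with $(K/K')\phi$ and with $-\phi$. Then let $a,q,K\to\infty$. The limit superior in the statement is at most
$$
\alpha H_M(\phi/\alpha,f)+H_M(-\phi,g). \tag{14}
$$

For fixed $M$, the functional $H_M$ is Lipschitz in $\phi$ in the $L^1$ norm. So the bound (14) holds for every bounded measurable even $\phi$. Let $\mathcal B_N=\{1/N\le f,g\le N\}$, and take
$$
\phi=\Big(\frac1{\bar f}-\frac1g\Big)\mathbf 1_{\mathcal B_N}.
$$
On $\mathcal B_N$ we have $1-\phi f/\alpha=f/\bar f$ and $1+\phi g=g/\bar f$. Both are bounded above and away from zero there. Since $\mathbb Ee^{x\mathsf E}=(1-x)^{-1}$ for $x<1$, dominated convergence shows that, as $M\to\infty$, (14) tends to
$$
-\frac1{4\pi}\int_{\mathcal B_N}\Big(\alpha\log\frac f{\bar f}+\log\frac g{\bar f}\Big)d\lambda .
$$
The integrand is nonnegative, since a geometric mean is at least the corresponding harmonic mean. Letting $N\to\infty$ gives $-I$. ∎

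The monotonicity of (8) transfers these properties to the network.

**Lemma 11.** Let $\varrho>0$ be the smallest entry of $\mathbf A^m$. Then
$$
\mu_{it}(\theta)\ge\prod_j\Lambda_{j\theta}(t)\quad(t\ge0),
\qquad
\mu_{it}(\theta)\le\prod_j\Lambda_{j\theta}(t-m)^{\varrho}\quad(t\ge m).
$$

*Proof.* Unrolling (1) gives
$$
\log\mu_{it}(\theta)=\sum_{j=1}^m\sum_{\tau=1}^t[\mathbf A^{t-\tau}]_{ij}\log\ell_{j\theta}(\tau). \tag{15}
$$
Every $\log\ell_{j\theta}(\tau)$ is nonpositive. The entries of $\mathbf A^s$ lie in $[0,1]$. For $s\ge m$ they are at least $\varrho$, because $\mathbf A^s=\mathbf A^{s-m}\mathbf A^m$. ∎

## V. Proofs of the Main Results

### A. Proof of Theorem 1

By Lemma 9, $\sum_\tau|\log\ell_{j\theta}(\tau)|=-\log\widetilde\Lambda_{j\theta}$ is almost surely finite. Also, $[\mathbf A^s]_{ij}\to1/m$. Dominated convergence in (15) gives the limit in (a), and (2) is part of Lemma 9.

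For (b), the variables $\inf_{R,t}\Lambda_{j\theta}(t)$ are independent across agents. By Lemma 9, each stochastically dominates a uniform variable on $(0,1)$. The right side of (3) is the distribution function of a product of $m$ independent uniform variables. The first bound of Lemma 11 completes the proof. ∎

### B. Proof of Theorem 2

Part (a) follows from part 3 of Lemma 9 and the second bound of Lemma 11, since all the ratios are at most one.

For (b), let every record be unit white noise plus an independent stationary Gaussian autoregression with covariance $x^{|h|}$, where $0<x<1$. This law is ergodic, so the assumed error bound applies.

As $x\uparrow1$, each finite-dimensional law converges in total variation to that of white noise plus an independent $\mathcal N(0,1)$ constant. The error bound passes to this limit for any finite range of times and evidence sizes. By monotone convergence, it holds for the full infimum.

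Letting $\delta\downarrow0$ shows that the infimum of the beliefs is almost surely positive under the limiting law. That law is a mixture of i.i.d. unit-variance models whose $2m$ means have a strictly positive joint density. Fubini's theorem gives the claim. ∎

### C. Proof of Theorem 3

By Lemma 11, $\mu_{it}(\theta)\ge\delta$ implies $\Lambda_{j\theta}(t-m)\ge\delta^{1/\varrho}$ for every $j$. These events are independent, so Lemma 10 gives
$$
\liminf_{t\to\infty}-\frac1t\log\mathbb P\big(\mu_{it}(\theta)\ge\delta\big)\ge\sum_jI_j. \tag{16}
$$

For (b), we use Szegő's theorem in the following form [21]. For any finite measure $\sigma$ with density $f$, whatever its singular part,
$$
\frac1n\log\det\mathbf T_n(\sigma)\to\int\log f\,\frac{d\lambda}{2\pi}.
$$

Let $\mathbb P_0$ be the law obtained by giving agent $j$'s observations and its evidence for $\theta$ the common spectrum $\bar\sigma_j=\bar f_j\,d\lambda/2\pi$, with the means unchanged. Under $\mathbb P_0$, the hypothesis $\theta$ is true and its laws are ergodic. Moreover,
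$$
\min\{f_{j\theta},f_{j\theta^*}\}\le\bar f_j\le C\min\{f_{j\theta},f_{j\theta^*}\},
$$
so $\log\bar f_j$ is integrable.

Consider one of these records, of length $n$, with original spectrum $\sigma$ and density $f$. The eigenvalues $x_k$ of $\mathbf T_n(\sigma)^{-1}\mathbf T_n(\bar\sigma)$ lie in $(0,C]$. Under $\mathbb P_0$, the contribution of this record to $\log(d\mathbb P_0/d\mathbb P)$ has mean and variance
$$
\frac12\sum_k(x_k-1-\log x_k)\qquad\text{and}\qquad\frac12\sum_k(x_k-1)^2=O(n).
$$
Szegő's theorem gives $n^{-1}\sum_k\log x_k\to\int\log(\bar f/f)\,d\lambda/2\pi$. For small $s>0$,
$$
\sum_kx_k\le-\frac1s\sum_k\log(1-sx_k)=\frac1s\log\frac{\det\mathbf T_n(\sigma)}{\det\mathbf T_n(\sigma-s\bar\sigma)} .
$$
Applying the theorem again and letting $s\downarrow0$ gives
$$
\limsup_n\frac1n\sum_kx_k\le\int\frac{\bar f}f\,\frac{d\lambda}{2\pi}.
$$

Now sum over all the records. The linear terms cancel, because
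$$
\alpha_j\Big(\frac{\bar f_j}{f_{j\theta}}-1\Big)+\Big(\frac{\bar f_j}{f_{j\theta^*}}-1\Big)=0 .
$$
By Chebyshev's inequality, for every $\epsilon>0$ we have $\log(d\mathbb P_0/d\mathbb P)\le t(\sum_jI_j+\epsilon)$ with $\mathbb P_0$-probability tending to one. Hence
$$
\mathbb P(\text{retain }\theta)\ge e^{-t(\sum_jI_j+\epsilon)}\big(\mathbb P_0(\text{retain }\theta)-o(1)\big),
$$
which proves (b).

Finally, the right side of (3) is less than one, so the test $\{\mu_{it}(\theta)\ge\delta\}$ meets the condition in (b). Its law does not depend on the means, so we may take them equal. Combining (b) with (16) proves (4). ∎

### D. Proof of Corollary 4

Treat one record as the evidence and the other as the observations. For a lag feature, let $c'_u$ be its certificate computed without the condition $|z_1|\le a$. Put
$$
b=\sum_{\text{lag features }u}w_u\min\{1,\ c'_u(\mathbf r)+c'_u(\omega_{1:t})\}.
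$$
Then $b>0$. By the proof of Lemma 6 and dominated convergence, $b\to0$ almost surely.

Declare the covariances different when $\Lambda_\theta(t)<\sqrt b$. If they agree, part 2 of Lemma 9 keeps $\Lambda_\theta(t)$ bounded away from zero almost surely. If they differ, (13) gives $\Lambda_\theta(t)\le3b/w_u^2<\sqrt b$ eventually. ∎

## VI. Conclusion and Future Work

Gaussian uncertain models can be built without any assumption on temporal dependence beyond stationarity. A single rule controls false rejection at all times, separates all distinct ergodic covariances, and attains the centralized error exponent for nondeterministic signals with equal means and proportional record lengths. The cost of this generality is that differences in mean cannot be used, in the sense of Theorem 2(b).

The construction establishes what is statistically possible. Its constants are conservative, the agents store their records, and we give no efficient algorithm for the supremum in (8). Practical versions, vector-valued signals, and the best exponent when the threshold itself decays exponentially remain open.
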